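# Betrayal, Retaliation, and Secrecy: The Cryptographic Cost of Counter-Collusion Contracts for Black-Box Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counter-collusion contracts were proposed as a substitute for heavy cryptography: the client pays one cloud to betray the others. Colluders can respond with a side contract that burns their deposits at any sign of betrayal. We ask how much cryptography a light client then needs. We consider tasks that call a black box, an honest client, and risk-neutral clouds whose messages to the client and payments from it are private.

Private information retrieval (PIR) and collision-resistant hashing suffice. We give a two-cloud contract with randomized payments and no trusted third party. For a task of $T$ steps, the client exchanges $\mathrm{poly}(\lambda,\log T)$ bits and calls the black box at most once. Under any efficient side contract with polynomially large deposits, an $\varepsilon$-equilibrium that costs each cloud at most $\varepsilon$ of its stake gives a wrong result with probability at most $18\varepsilon+\mathrm{negl}$.

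Conversely, for an explicit task, every such scheme with a prescribed way of betraying yields semi-honest oblivious transfer in the random oracle model. This holds while the client's cost, the number of clouds and $1/\varepsilon$ are below a fixed small power of $T$. A random oracle alone therefore does not suffice. We prove this last statement even when traitors may use arbitrary strategies within a fixed polynomial query budget.

## KEYWORDS

Verifiable Computing; Collusion; Smart Contract; Private Information Retrieval; Oblivious Transfer

## 1 INTRODUCTION

Dong, Wang, Aldweesh, McCorry and van Moorsel [12] proposed verifying outsourced computation by economic means. Two clouds run the same task, which the contracts treat as a black box. If they agree to cheat, a Traitor's contract rewards the first to report it, and a trusted third party (TTP) recomputes the task. Rational clouds should then never cheat, so neither the TTP nor a cryptographic proof should ever be needed.

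**The Cost of a Visible Dispute** Dong et al. saw that contracts invite counter-contracts, and designed the Traitor's contract to end that cycle. However, a report causes a dispute, and the dispute is visible. The colluders can lock up a further deposit that is burned if a dispute occurs. The clause costs nothing while they stay loyal, and a large enough deposit outweighs any reward. Kelkar et al. [20] showed that retaliation of this kind rules out unconditional security for public whistleblowing, even when it is anonymous.

**Problem Statement** We want a scheme that survives all efficient side contracts while the client does only a tiny part of the work. The task may call a black box, such as a proprietary service or a human judge, whose answers can be checked only by calling it again. Cryptography alone cannot verify such tasks with one cloud (Proposition 6.3). If one of two clouds is honest, hashing is enough [7]. We ask whether the problem can be solved when all clouds collude, and whether incentives still let us do without heavy cryptography.

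**The Idea** Three observations lead to the answer.

- A traitor must lead the client to a wrong black-box answer, whose position the coalition can hide from its own members.
- To find that position, the traitor must question the coalition.
- If the coalition can reliably notice the questioning, it can punish it almost for free.

The traitor must therefore learn a secret from a party that cannot tell whether the secret was learned. PIR makes this possible. In the other direction, this ability is a weak form of oblivious transfer (OT).

**Contributions** Our model, given in Section 3, has an honest client, risk-neutral clouds, and private channels and payments.

The **Informer's contract** (Theorem 5.2) uses PIR and hashing to verify any polynomial-time task with an efficiently simulatable black box. It does not depend on the size of the colluders' deposits, which may be any polynomial. Honest clouds receive their wage in expectation, but are sometimes paid nothing.

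The **Forger's contract** attacks an arbitrary scheme on one explicit task, using a deposit of one stake per cloud. It gives our main result (Theorem 7.3): a secure scheme with prescribed betrayal programs yields OT in the random oracle model. The theorem applies when the client's cost, the number of clouds and $1/\varepsilon$ are at most about $T^{1/86}$. It allows any number of rounds, any lottery or secret reward, and a TTP that is called publicly and rarely. Theorem 7.4 gives an unconditional impossibility for schemes that rely only on a random oracle.

| Whom the client faces | Cryptography for a light client |
|---|---|
| One cloud | None suffices (Proposition 6.3) |
| Two clouds whose side contracts only move money between them | Hashing suffices (Proposition 5.3) |
| Clouds whose side contracts may burn money | PIR and hashing suffice, and OT in the random oracle model is necessary (Theorems 5.2 and 7.3) |

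## 2 PRELIMINARIES

The security parameter is $\lambda$, and $\mathrm{negl}$ denotes a negligible function. Efficient adversaries are randomized polynomial-size circuits, chosen independently of any random oracle.

### 2.1 Tasks and Digests

A **task** is a deterministic RAM program with its input, together with a distribution over black boxes $A$. It runs for $T=\mathrm{poly}(\lambda)$ steps on $O(\lambda)$-bit words. Each step is an ordinary instruction or a call to $A$. We pad $T$ to a power of two. All parties know the task and can call $A$, and probabilities include the choice of $A$. We assume that calls to $A$ can be simulated efficiently, as they can for a small circuit or a random function.

We use the Merkle-tree construction of [7]. Given a collision-resistant hash function, a configuration $C$ has a short **digest** $[C]$, consisting of its registers and the Merkle root of its memory. The last digest displays the result. There is an algorithm $\mathsf{Step}$, making at most one call to $A$, with the following properties when $C'$ follows $C$:

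- From $C$ one can compute a proof $\pi$ of $\mathrm{poly}(\lambda,\log T)$ bits with $\mathsf{Step}([C],\pi)=[C']$.
- From $C$ and any $\pi$ with $\mathsf{Step}([C],\pi)\notin\{[C'],\bot\}$ one can compute a hash collision.

### 2.2 Private Retrieval and Oblivious Transfer

By **PIR** we mean a two-message protocol in which a user retrieves one short entry from a server's array of length $T+1$, with negligible error and $\mathrm{poly}(\lambda,\log T)$ communication. Queries for any two positions are computationally indistinguishable. Constructions appear in [4, 6].

In **semi-honest OT**, a sender holds bits $m_0,m_1$ and a receiver holds a bit $c$. The receiver learns $m_c$ with negligible error. The sender's view computationally hides $c$, and the receiver's view computationally hides $m_{1-c}$. In the random oracle model, distinguishers may also query the oracle.

We need two known results.

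FACT 2.1 ([3, 14, 18]). *No semi-honest OT protocol that makes polynomially many queries to a random oracle is secure against all adversaries with unbounded time and polynomially many queries.*

FACT 2.2 (Yao's XOR lemma with oracle access [21]). *Let an efficient procedure with its own random oracle produce a view and a bit. Suppose every efficient algorithm, given the view and the oracle, guesses the bit wrongly with probability at least $\delta\ge1/\mathrm{poly}(\lambda)$ for all large $\lambda$. Take polynomially many independent copies, at least $\lambda/\delta$ of them. Then the XOR of their bits is pseudorandom given all the views and oracles. The same holds if efficiency is measured only in queries.*

## 3 ADVERSARY MODEL AND ASSUMPTIONS

In a **scheme**, a client CLT exchanges messages with $n$ clouds on a fixed schedule. It then does one of two things:

- It outputs a result or $\bot$, and pays each cloud $i$ an amount $p_i\in[0,1]$.
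- It publicly calls a TTP of unlimited power, which decides the output and payments in $[0,1]$.

The unit of money is thus the **stake**, the gap between a cloud's best and worst payments. An output is **wrong** if it is neither the correct result nor $\bot$.

The scheme specifies an honest strategy for each cloud. Cloud $i$'s expected payment under honest play is its **wage** $w_i$. Like the reporting procedure of [12], the scheme also specifies a **betrayal program** $D_i$. This program takes control of cloud $i$ and may use the strategy that the coalition assigned to that cloud as a subroutine. It does not depend on the side contract. All these algorithms run in polynomial time.

A **side contract** is an interactive machine with private state. It talks to the clouds, sees whatever CLT publishes, and can call $A$. It finally makes transfers $\tau_i$ with $\sum_i\tau_i\le0$ and $|\tau_i|\le\mathrm{poly}(\lambda)$. A negative sum means that money is burned. Cloud $i$'s utility is $p_i+\tau_i$.

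We also assume the following:

- CLT is honest, and its own calls to $A$ are private.
- The clouds are risk neutral and can communicate freely.
- Each cloud controls its channel to CLT. Others learn about its messages and payment only through what it tells them and what CLT does.

*Definition 3.1.* An **arrangement** is a side contract together with a strategy $P_i$ for each cloud. It is **$\varepsilon$-stable** if every cloud $i$ has expected utility at least $w_i-\varepsilon$ and gains at most $\varepsilon$ by switching to $D_i$.

Every computational $\varepsilon$-Nash equilibrium that meets the first condition is $\varepsilon$-stable. Like the utility gap of rational proofs [9], $\varepsilon$ bounds what a cloud will give up for a wrong result, whether its motive is saved work or an outside interest.

*Definition 3.2.* For $0<\varepsilon\le1$, a scheme is **$\varepsilon$-secure** for a task if:

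- **(H)** Under honest play, the output is correct with probability at least $2/3$ and the TTP is called with probability at most $\varepsilon/8$. No efficient unilateral deviation earns cloud $i$ more than $w_i+\mathrm{negl}$.
- **(C)** For every efficient arrangement and all large $\lambda$, if the arrangement is $\varepsilon$-stable, the output is wrong with probability at most $1/2$.

*Definition 3.3.* Security **from a random oracle alone** is Definition 3.2 with three changes. All parties share a further random oracle, with a finite domain for each $\lambda$. Efficiency is measured only in queries to the two oracles. Finally, stability must hold against all deviations that make at most $Q_0(\lambda)$ extra queries, where the scheme chooses the polynomial $Q_0$. These deviations may depend on the side contract.

## 4 VARIABLES

- $\ell$: the total number of bits that CLT sends and receives.
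- $n$: the number of clouds.
- $q$: the maximum number of calls that CLT makes to $A$.
- $K$: a polynomial in $\lambda$, with $K\ge\lambda$.

In Sections 6 and 7 we assume that the scheme is **light**, meaning $\ell,n,q,1/\varepsilon\le K$. There we also set
$$m=K^{14},\qquad M=K^{29},\qquad N=mM=K^{43}.$$
We have not optimized these exponents.

## 5 THE INFORMER'S CONTRACT

### 5.1 The Contract

The contract hides a dispute in two ways. PIR conceals the questions, and random drills give an innocent explanation for withheld pay. Let $d_0,\dots,d_T$ be the true digests.

1. CLT sends a hash key to two clouds, and each returns a final digest. If the two differ, CLT outputs $\bot$, pays nothing and stops. Otherwise it publishes the common digest $\hat d_T$ and outputs the result shown in it.
2. Each cloud privately says whether it *accuses*.
3. With probability $1/3$, CLT secretly holds a *drill*. If there is no drill and exactly one cloud accuses, CLT privately appoints that cloud the *informer*.
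4. For $\log_2T$ rounds, CLT sends each cloud a fresh PIR query for its array of digests. Every query asks for position 0, except those sent to the informer's opponent, which are chosen as follows.
   - (a) CLT starts with $(lo,hi)=(0,T)$ and computes $\hat d_0=d_0$ itself.
   - (b) It retrieves $\hat d_{mid}$ for $mid=(lo+hi)/2$ and shows it to the informer. A malformed answer is decoded as a default string.
   - (c) If the informer agrees with it, CLT sets $lo=mid$. Otherwise it sets $hi=mid$.
5. The informer supplies $\pi$. It *wins* if $\mathsf{Step}(\hat d_{lo},\pi)\notin\{\hat d_{hi},\bot\}$.
6. If there is no drill and no accusation, each cloud is paid $1/2$. A winning informer is paid $3/4$. All other payments are 0.

A cloud that is not the informer exchanges dummy messages in the informer's slots. An honest cloud returns $d_T$, does not accuse, and answers queries from $d_0,\dots,d_T$. Its wage is $1/3$.

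Let $F$ be the event that both clouds return the same false digest. The betrayal program $D_i$ computes the true digests and follows $P_i$ unless $F$ occurs. If $F$ occurs, it accuses. If it is then appointed, it agrees exactly with the true digests and supplies the true step proof. Meanwhile it keeps $P_i$ running, lets it answer the PIR queries, and shows it no appointment and a payment of 0.

### 5.2 The Game and Analysis

LEMMA 5.1. *In any efficient arrangement, if cloud $i$ switches to $D_i$, it wins whenever $F$ occurs and it is appointed. Moreover,*
$$\mathbb E[\tau_i\mathbf 1_F\mid i\text{ switches}]=\mathbb E[\tau_i\mathbf 1_F\mid\text{nobody switches, drill}]\pm\mathrm{negl}.$$

THEOREM 5.2. *Assume PIR and collision-resistant hashing. For every task, the Informer's contract has $\ell=\mathrm{poly}(\lambda,\log T)$ and $q\le1$, never calls a TTP, and satisfies (H). In every efficient $\varepsilon$-stable arrangement, the output is wrong with probability at most $18\varepsilon+\mathrm{negl}$. In particular, the contract is $\varepsilon$-secure for $\varepsilon\le1/40$.*

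By the lemma, any punishment for betrayal is also triggered by drills. A punishment large enough to keep both clouds loyal therefore makes cheating unprofitable. The proofs are in Appendix A.

PIR and drills are needed only because money can be burned. The Colluder's contract of [12] merely redistributes deposits, and all contracts of that kind can be handled more cheaply.

PROPOSITION 5.3. *Suppose side contracts must satisfy $\tau_1+\tau_2=0$. Then collision-resistant hashing gives a two-cloud scheme with the same bounds on $\ell$ and $q$, no TTP, and fixed pay for honest clouds. It satisfies (H), and $\varepsilon$-stable arrangements give a wrong output with probability at most $24\varepsilon$.*

## 6 THE FORGER'S CONTRACT

### 6.1 The Contract

We attack the following task, $\mathsf{Web}_N$. The black box is a uniformly random function with $\lambda$-bit values. Its entries are *links* $(i,j,k)$, for $0\le i<j\le N$, and *gate entries* $(j,u)$, for $1\le j\le N$. Here $k,u\in\{0,1\}^\lambda$. Starting from $k_0=0$, the task computes
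$$u_j=\bigoplus_{i<j}A(i,j,k_i),\qquad k_j=A(j,u_j)\qquad(j=1,\dots,N)$$
and returns $k_N$. It takes $T=\Theta(N^2)=\Theta(K^{86})$ steps. Each key $k_i$ is needed again at every later gate, so a party that lacks one key cannot resume from a short checkpoint.

The **forgery of $A$ at $v$** is the function $A'$ obtained by replacing the entry $(v,u_v)$ with a fresh uniform value. Since $u_v$ does not depend on the entries of gate $v$, the pairs $(A,A')$ and $(A',A)$ have the same distribution. In particular, $A'$ is uniform and independent of $v$.

Divide the gates into $M$ blocks of $m$ consecutive gates. The contract is parameterized by a test $t$.

1. The contract secretly picks a uniform block, a uniform ordered pair $(v_0,v_1)$ of distinct gates in it, and a uniform bit $s$. It forms the forgery $A'$ at $v=v_s$.
2. It simulates all the honest clouds with black box $A'$. Each real cloud is asked to relay messages between CLT and its simulated counterpart. Missing messages are read as zeros.
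3. It applies $t$ to its own view of clauses 1 and 2, with oracle access. If $t=1$, or if CLT calls the TTP, it burns one unit from every cloud.

The spare gate $v_{1-s}$ is used only in Section 7.

### 6.2 The Game and Analysis

A **hit** occurs if CLT calls $A$ at some entry of gate $v$. Define
$$\alpha(t)=\Pr[t=1\mid\text{all relay}],\qquad \beta_{i,D}(t)=\Pr[\text{hit and }t=0\mid\text{only cloud }i\text{ deviates, using }D].$$

LEMMA 6.1. *Let a light scheme satisfy (H) for $\mathsf{Web}_N$. Under the Forger's contract, for all large $\lambda$:*

*(a) If all clouds relay, a hit has probability at most $q/N$, the output is wrong with probability above $1/2$, and cloud $i$'s expected utility is at least $w_i-\alpha(t)-\varepsilon/3$.*

*(b) An efficient deviation $D$ gives cloud $i$ expected utility at most $w_i+\beta_{i,D}(t)+\mathrm{negl}$.*

A **traitor** is a random choice of a cloud $i$ and a deviation $D$. We write $\beta(t)$ for the resulting average of $\beta_{i,D}(t)$.

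THEOREM 6.2. *If a light scheme is $\varepsilon$-secure for $\mathsf{Web}_N$, there is a polynomial-time traitor such that, for every efficient test and all large $\lambda$,*
$$\alpha(t)+\beta(t)\ge K^{-3}.\tag{1}$$
*Under Definition 3.3, the same holds with efficiency measured in queries.*

Thus, however a secure scheme arranges its rewards, it contains a way of finding the forgery that no test reliably detects. The same forgery shows why a second cloud is needed.

PROPOSITION 6.3. *No light scheme with one cloud is $\varepsilon$-secure for $\mathsf{Web}_N$, whatever cryptography it uses.*

The proofs are in Appendix B.

## 7 FROM BETRAYAL TO OBLIVIOUS TRANSFER

### 7.1 The Protocol

In a **run**, a sender plays clauses 1 and 2 of the Forger's contract, while a receiver plays CLT and all the real clouds. In a *loyal* run all clouds relay. In a *traitor's* run the receiver uses the traitor of Theorem 6.2. The run stops before any payment or call to the TTP, and the sender then announces $(v_0,v_1)$. Each run takes $A$, and any other random oracle it needs, from a fresh part of one shared random oracle.

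1. The receiver picks a uniform bit $c$. The parties perform runs 0 and 1. Run $c$ is a traitor's run and run $1-c$ is loyal. Let $s_0,s_1$ be the sender's secret bits in these runs.
2. If CLT called neither announced gate in run $c$, the receiver asks to start afresh. The parties give up after $\lambda K^3$ attempts.
3. Otherwise the sender outputs $(s_0,s_1)$. The receiver outputs $c$ and a bit $s'$ such that CLT called gate $v_{s'}$ in run $c$.

### 7.2 Analysis

The main step is to show that a loyal run hides the position of the forgery within its block. This must hold although the receiver can recompute the whole task, and although the scheme may ask for any short sketch of the clouds' work.

Let $E$ be an oracle algorithm with coins $\rho$ and an $\ell$-bit output, and let $Z$ be an oracle algorithm that outputs a bit. For $o\in\{1,\dots,m\}$, experiment $W_o$ picks a uniform block $b$ and forms the forgery $A'$ at its $o$-th gate. It computes $h=E^{A'}(\rho)$ and outputs $Z^A(b,\rho,h)$.

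LEMMA 7.1. *If $E$ and $Z$ make polynomially many queries and $1\le\ell\le K$, there is a number $z$ such that, for every $o$,*
$$|\Pr[W_o=1]-z|\le2K^{-9}+\mathrm{negl}.$$

LEMMA 7.2. *Suppose (1) holds. For all large $\lambda$, the protocol satisfies:*

*(a) $\Pr[s'\ne s_c]\le2K^{-10}$.*

*(b) An efficient guess of $c$ from the sender's view is wrong with probability at least $K^{-7}$.*

*(c) An efficient guess of $s_{1-c}$ from the receiver's view and $s_c$ is right with probability at most $1/2+3K^{-9}$.*

THEOREM 7.3. *If a light scheme is $\varepsilon$-secure for $\mathsf{Web}_N$, then polynomial-time semi-honest OT exists in the random oracle model.*

THEOREM 7.4. *No light scheme is $\varepsilon$-secure for $\mathsf{Web}_N$ from a random oracle alone.*

The proofs are in Appendices C and D. Both theorems apply to any general-purpose scheme whose $\ell,n,q,1/\varepsilon$ are at most $T^a\cdot\mathrm{poly}(\lambda)$ for a constant $a<1/86$: take $K$ to be a large enough power of $\lambda$.

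## 8 OVERHEAD AND COST

In the Informer's contract, each honest cloud makes exactly the black-box calls of one plain execution. It also maintains a Merkle tree and answers $\log_2T$ PIR queries over $T+1$ digests. No probabilistically checkable proof is used. We have not implemented the contract.

To express the contract in money, let the stake be $S$ and the agreed price per cloud be $w\le S/3$. Each cloud deposits $S/3-w$ and later receives $Sp_i$. Under honest play, CLT pays $2w$ in expectation.

Suppose honest participation costs at most $C$, and the betrayal program adds at most $C$. Take an arrangement that, with these costs counted, is a Nash equilibrium and leaves each cloud no worse off than honest play. It is $(C/S)$-stable, so its error is at most $18C/S+\mathrm{negl}$.

## 9 RELATED WORK

**Counter-collusion contracts** The problem comes from Dong et al. [12]. Kelkar et al. [20] study general retaliation contracts. Besides their impossibility result, they give a protocol that tolerates a bounded ratio between the colluders' deposits and the protocol's. Theorem 5.2 tolerates any polynomial ratio because accusations stay secret and honest clouds face drills. Using noise to protect informants is an idea of Chassang and Padró i Miquel [8]. The cost of false alarms to a cartel goes back to Green and Porter [17]. Rahman and Obara [24] study the role of deviations that cannot be attributed to one player.

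**Verification with several provers** Refereed delegation [7] and doubly-efficient debate [5] rely on a prover who argues for the truth. Our bisection is that of [7]. Rational proofs [2] use payments instead, but the multi-prover model of [9] forbids communication during the protocol. Goldwasser and Kalai [16] verify oracle-aided computation with one prover under a robustness condition on the computation. Theorem 5.2 needs no honest prover, isolation or robustness, but its guarantee is economic.

**Private retrieval** Hiding a verifier's questions with PIR is an established technique [1, 19], recently used for model audits [15]. Di Crescenzo, Malkin and Ostrovsky [11] showed that PIR implies OT. Naor and Rosen [23] derive OT from protocols that hide whether a message got through. These two results are closest to Theorem 7.3, but they start from a secrecy guarantee. Our hypothesis concerns only payments and correctness. We know of no earlier derivation of OT from resistance to side contracts.

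**Techniques** Lemma 7.1 combines an augmented-indexing argument [22] with a count of guessed labels, as in pebbling proofs [13]. The amplification steps for OT are standard [10].

## 10 CONCLUSION AND FUTURE WORK

Distrust among clouds lets a light client verify black-box tasks that no single cloud can prove. It does not remove the need for cryptography. Once colluders can burn money, betrayal must be hidden, and in our model hiding it yields oblivious transfer.

Several questions remain. There is a gap between PIR, which suffices, and OT in the random oracle model, which is necessary. Our hard task uses a large memory, so the lower bound says nothing about tasks with short states. The forgery saves no work, so the bound does not cover clouds whose only possible motive is laziness. Finally, the Informer's contract trusts CLT to run drills fairly and not to react visibly to an accusation. It would be useful to remove that trust.

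## A ANALYSIS OF THE INFORMER'S CONTRACT

### Proof of Lemma 5.1

Suppose $F$ occurs. An informer running $D_i$ keeps $\hat d_{lo}=d_{lo}$ and $\hat d_{hi}\ne d_{hi}$, whatever its opponent answers. At the end $hi=lo+1$, and the true step proof yields $d_{hi}$. So it wins.

Since cloud $i$ accuses, the other cloud is never appointed and is paid 0. The strategy $P_i$ is shown the same. Hence $P_1$, $P_2$ and the side contract see exactly a drill, except for the positions hidden in the PIR queries.

Replace these positions by 0 one round at a time, starting from the last. When round $r$ is replaced, all later queries already ask for position 0. Thus $\tau_i\mathbf 1_F$ can be sampled efficiently without decoding the answer of round $r$. This variable is polynomially bounded, so PIR privacy implies that each replacement changes its expectation negligibly. □

### Proof of Theorem 5.2

The bounds on $\ell$ and $q$ are immediate. For (H), suppose the other cloud is honest. Returning a false digest earns 0. Returning $d_T$ without accusing earns $1/3$. After an accusation, all retrieved digests are true except with negligible probability, so winning would give a hash collision.

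Now fix an efficient $\varepsilon$-stable arrangement. Let $\varphi=\Pr[F]$, and let $a_j$ be the probability that $F$ occurs and exactly $j$ clouds accuse. These events are independent of the drill. Put
$$X=\mathbb E[(\tau_1+\tau_2)\mathbf 1_F\mid\text{drill}],\qquad Y=\mathbb E[(p_1+p_2+\tau_1+\tau_2)\mathbf 1_F\mid\text{no drill}].$$
Since $\tau_1+\tau_2\le0$, we have $Y\le a_0+\frac34a_1$. The clouds' total expected utility $V$ satisfies
$$V\le\tfrac23(1-\varphi)+\tfrac13X+\tfrac23Y.$$

Let $G$ be the sum of the two clouds' gains from switching. A switch changes nothing outside $F$. On $F$, it earns $3/4$ exactly when there is no drill and the other cloud does not accuse. These payments sum to $\frac23\cdot\frac34(2a_0+a_1)$. By Lemma 5.1,
$$G=X+a_0+\tfrac12a_1-\left(\tfrac13X+\tfrac23Y\right)\pm\mathrm{negl}.$$
The term $X$ cancels in $V-G/2$, leaving
$$V-\tfrac12G\le\tfrac23(1-\varphi)+Y-\tfrac12a_0-\tfrac14a_1+\mathrm{negl}\le\tfrac23-\tfrac16\varphi+\mathrm{negl},$$
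where we used $a_0+a_1\le\varphi$. Stability gives $V\ge\frac23-2\varepsilon$ and $G\le2\varepsilon$. Therefore $\varphi\le18\varepsilon+\mathrm{negl}$. A wrong output requires $F$. □

### Proof of Proposition 5.3

Remove the drills and the PIR. In clause 2, each cloud sends a number in $\{0,1,2\}$, and CLT publishes their sum capped at 2. At sum 0 each cloud is paid $1/2$, and at sum 2 nobody is paid. At sum 1, the cloud that sent 1 is privately appointed. It plays the bisection through CLT against both clouds, with queries in the clear. It receives $3/4$ if it wins both games, and all other payments are 0. Honest clouds send 0, and (H) follows as before with wage $1/2$.

On $F$, the betrayal program adds one to the number chosen by $P_i$, capped at 2. It plays truthfully if appointed, hides the appointment and payment from $P_i$, and lets $P_i$ answer the digest queries. The joint view of $P_1$, $P_2$ and the side contract has the same distribution whichever cloud switches. The transfers therefore cancel when the two gains are added.

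Let $a_0$ and $a$ be the probabilities that $F$ occurs with sum zero and with positive sum, respectively, when nobody switches. Total utility is at most $1-a/4$, so $a\le8\varepsilon$. The gains add up to at least $\frac32a_0-a_0-\frac34a$ and at most $2\varepsilon$. Hence $a_0\le16\varepsilon$ and $\Pr[F]\le24\varepsilon$. □

## B ANALYSIS OF THE FORGER'S CONTRACT

### Proof of Lemma 6.1

(a) Couple the execution with an honest one in which CLT also uses $A'$. They agree until a hit or a call to the TTP. In the honest execution, $v$ is uniform and independent of everything CLT sees. So a hit has probability at most $q/N$, and a hit or call has probability at most $\kappa=q/N+\varepsilon/8$.

Cloud $i$'s expected payment is therefore at least $w_i-\kappa$, and its expected burn is at most $\alpha(t)+\kappa$. For large $\lambda$ we have $2\kappa\le\varepsilon/3$.

CLT outputs the result for $A'$ with probability at least $2/3-\kappa$. The keys at gate $v$ under $A$ and $A'$ differ except with probability $2^{-\lambda}$. If they differ and $v<N$, the two values of $u_N$ contain independent uniform links. So these values differ, and then the two results differ, except with probability $2\cdot2^{-\lambda}$. The output is thus wrong with probability at least $2/3-1/8-o(1)>1/2$.

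(b) Consider the honest game with black box $A'$, in which cloud $i$ deviates as follows. It picks $v$ and forms a forgery $A$ of $A'$ at $v$. It then runs $D$, with oracle $A$, between CLT and its own honest strategy. This deviation is efficient, so it earns at most $w_i+\mathrm{negl}$.

By the symmetry of $A$ and $A'$, that execution agrees with the deviation from the Forger's contract until a hit or a call. Payments are nonnegative, so outcomes with neither event contribute at most $w_i+\mathrm{negl}$ to the utility. If there is a call or $t=1$, the utility is at most $1-1=0$. The remaining outcomes have a hit and $t=0$, and contribute at most $\beta_{i,D}(t)$. □

### Proof of Theorem 6.2

Suppose $\alpha(t)+\beta_{i,D_i}(t)\le\varepsilon/2$ for all $i$. By Lemma 6.1, for large $\lambda$, relaying is $\varepsilon$-stable and gives a wrong output with probability above $1/2$. By (C), this happens for only finitely many $\lambda$. Let the traitor choose $i$ uniformly and run $D_i$. Then $\alpha(t)+\beta(t)\ge\varepsilon/(2n)\ge K^{-3}$.

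Under Definition 3.3, consider the finite zero-sum game in which a minimizer picks a $Q$-query test and a maximizer picks $i$ and a $Q_0$-query deviation $D$. The payoff is $\alpha(t)+\beta_{i,D}(t)$. Mixing does not increase either query bound.

For each constant $a$, the argument above shows that the value at $Q=\lambda^a$ exceeds $\varepsilon/2$ for all large $\lambda$. The same therefore holds at $Q=\lambda^{a(\lambda)}$ for some $a(\lambda)\to\infty$. By the minimax theorem, an optimal mixed strategy of the maximizer at this $Q$ is the required traitor. □

### Proof of Proposition 6.3

Let the cloud sign no side contract and run its honest strategy on a random forgery. By the proof of Lemma 6.1(a), it earns at least $w_1-\kappa$, and the output is wrong with probability above $1/2$. By (H), no efficient strategy earns more than $w_1+\mathrm{negl}$. The arrangement is thus $\varepsilon$-stable, contradicting (C). □

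## C HIDING THE FORGERY

### Proof of Lemma 7.1

Fix $\rho$, the coins of $Z$, and any oracle independent of $A$. Our bounds will not depend on them, so we can average at the end. Let $Q$ be a polynomial bounding the queries of $E$, $Z$ and one execution of the task together. Put $\sigma=K^{19}$. We choose $b$ by first picking a uniform set $U$ of $\sigma$ blocks and then a uniform $b\in U$.

Let $v$ be the forged gate, and let $u_j,k_j$ be the values computed under $A'$. By symmetry, we may view $A$ as $A'$ with the entry $(v,u_v)$ resampled.

**Game 0.** Run $W_o$, but stop with output $\bot$ if $Z$ is about to query a link of the form $(v,j,k_v)$.

We claim that, except with negligible probability, $Z$ queries fewer than $\ell$ of the entries $(j,u_j)$ with $j>v$. Condition on $v$, on $k_v$, and on all entries of $A$ except the links $x_j=A(v,j,k_v)$. Each $u_j$ with $j>v$ is $x_j$ XORed with a function of $x_{v+1},\dots,x_{j-1}$. These $u_j$ are therefore independent and uniform.

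For each fixed string $h$, the queries that $Z$ makes before stopping are determined by the conditioning. They include $\ell$ of these entries with probability at most $(Q2^{-\lambda})^\ell$. A union bound over the $2^\ell$ strings gives $(2Q2^{-\lambda})^\ell$, which proves the claim.

**Game 1.** In $Z$'s oracle, also resample $(j,u_j)$ for every gate $j$ in a block of $U$ after $b$.

Given $b$, the set $U\setminus\{b\}$ is independent of Game 0 and contains any given block with probability at most $\sigma/M$. By the claim, Games 0 and 1 are within statistical distance $\ell\sigma/M+\mathrm{negl}\le K^{-9}+\mathrm{negl}$.

We now describe Game 1 in another way. Take a function $B$ and keys $k=(k_j)_{j\in J}$ for a set $J$ of gates. Run the task with $B$, but force the answer at each gate $j\in J$ to be $k_j$. Let $B[k]$ be $B$ with the resulting entries $(j,u_j)$, $j\in J$, overwritten by these keys. The map
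$$(B,k)\longmapsto\big(B[k],\ (B(j,u_j))_{j\in J}\big)\tag{2}$$
is a bijection, because running the task with $B[k]$ recovers every $u_j$ and $k_j$. Hence, if $B$ and $k$ are independent and uniform, so are $B[k]$ and the displaced values.

Let $J$ consist of the gates in the blocks of $U$. Split $k$ into $k^<,k^b,k^>$, for the blocks before, equal to and after $b$. Take $A'=B[k]$, and use the displaced values for resampling. Then $Z$'s oracle is $B[k^<,k^b]$ with the entry $(v,u_v)$ restored to its value in $B$. In particular, the outcome of Game 1 is a function of $(U,b,B,k^<,k^b,h)$.

**Game 2.** Compute $h$ from $B[k^<,\tilde k^b,k^>]$, where $\tilde k^b$ is an independent copy of $k^b$. The oracle of $Z$ and the stopping rule still use $k^b$.

In Game 1, for each $U$, the chain rule gives
$$\sum_{b\in U}I(h;k^b\mid B,k^<)=I(h;k\mid B)\le\ell.$$
Game 2 makes $h$ and $k^b$ independent given $(B,k^<)$, and preserves their conditional marginals. By Pinsker's inequality and concavity, Games 1 and 2 are within distance $\sqrt{\ell/\sigma}\le K^{-9}$.

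**Game 3.** Let $C=B[k^<]$, and let $C^*$ be $Z$'s oracle in Game 2. There $h$ is computed from $C[\tilde k^b,k^>]$. Compute it instead from $C^*[\tilde k^b,k^>]$, and remove the stopping rule.

The function $C$ is uniform. As in (2), the map from $(C,k^b)$ to $C^*$, $k_v$ and the displaced values is a bijection. To invert it, run the task with $C^*$ and force $k_v$ at gate $v$. So $C^*$, $k_v$, $\tilde k^b$ and $k^>$ are independent and uniform. It follows that the distribution of Game 3 does not depend on $o$. It also follows that the stopping rule would fire in Game 3 with probability at most $Q2^{-\lambda}$.

It remains to show that $h$ is unlikely to change. Let $j_0$ be the first gate of block $b$. The functions $C$ and $C^*$ can differ only at the entries $(j,u_j)$ of this block, where $u_j$ is computed using $k^b$. Computing $h$ in Game 2 takes at most $Q$ queries to $C$ and does not use $k^b$.

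- The computation never reads $(j_0,u_{j_0})$, since $\tilde k^b$ overwrites that same entry.
- It reads a link $(j_0,j,k_{j_0})$ with probability at most $Q2^{-\lambda}$, since it is independent of $k_{j_0}$.
- For $j>j_0$ in the block, $u_j$ is masked by the link $(j_0,j,k_{j_0})$. So the computation reads one of these entries $(j,u_j)$ before reading any such link with probability at most $Q2^{-\lambda}$.

Games 2 and 3 are therefore negligibly close.

Let $z$ be the probability that Game 3 outputs 1, and put $\Delta=2K^{-9}+\mathrm{negl}$. Game 3 never outputs $\bot$. So Game 0 outputs 1 with probability at least $z-\Delta$, and outputs 0 with probability at least $1-z-\Delta$. Whenever Game 0 outputs a bit, $W_o$ outputs the same bit. Hence $|\Pr[W_o=1]-z|\le\Delta$. □

## D ANALYSIS OF THE TRANSFER PROTOCOL

### Proof of Lemma 7.2

Call a traitor's run *kept* if CLT called an announced gate. Every run with a hit is kept. Taking $t=0$ in (1) shows that a run is kept with probability at least $K^{-3}$. The parties therefore give up with probability at most $e^{-\lambda}$, which we absorb into the bounds below. Discarded attempts are independent of the kept one, and an adversary can sample them itself.

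(a) An error requires CLT to call the spare gate. Given $v$ and the interaction, that gate is uniform among $m-1$ candidates. So a kept run errs with probability at most $K^3q/(m-1)\le K^4/(K^{14}-1)$.

(b) Let $X_0$ be the sender's view and oracle in a loyal run, and let $X_1$ be the same for a kept traitor's run. By (1), every efficient test satisfies
$$\Pr[t(X_0)=1]+\Pr[t(X_1)=0]\ge K^{-3}.\tag{3}$$
Suppose an algorithm is given independent samples of $X_0$ and $X_1$ in random order, and identifies $X_1$ with error $\eta$. For any two samples presented in random order, say that the one it selects *beats* the other.

Put $r=2K^3$. On input $X$, the test $t$ generates $r$ independent loyal runs, sampling their oracles lazily. It outputs 1 if $X$ beats all of them.

If $X$ is distributed as $X_1$, the test outputs 0 with probability at most $r\eta$. If $X$ is distributed as $X_0$, imagine comparing every pair of the $r+1$ samples. They are exchangeable, and at most one beats all the others. So the test outputs 1 with probability at most $1/(r+1)$. Now (3) gives $r\eta\ge K^{-3}/2$, and so $\eta\ge K^{-6}/4$.

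(c) The loyal run is independent of run $c$ and of the decision to keep it. By Lemma 6.1(a), letting CLT use $A'$ in the loyal run changes the transcript with probability at most $q/N$. After this change the transcript is $E^{A'}(\rho)$, where $E$ simulates the honest execution.

The receiver's view can be rebuilt from $\rho$, the transcript, the announced gates and oracle access to $A$. Fix the offsets $o_0,o_1$ of the announced gates within their block. Guessing the secret bit then amounts to telling $W_{o_0}$ from $W_{o_1}$. By Lemma 7.1, the overall success probability is at most $1/2+2K^{-9}+q/N+\mathrm{negl}$. □

### Proof of Theorems 7.3 and 7.4

By Theorem 6.2, a secure light scheme gives the protocol of Lemma 7.2. We amplify it in three steps, always using disjoint parts of the oracle.

**Step 1: hide the choice.** Run $R=K^8$ copies, indexed by $j$. The sender picks uniform bits $\mu_0,\mu_1$, and uniform bits $r_1,\dots,r_R$ subject to $\bigoplus_jr_j=\mu_0$. For each $j$ it sends
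$$r_j\oplus s_0^j\qquad\text{and}\qquad r_j\oplus\mu_0\oplus\mu_1\oplus s_1^j.$$
The receiver decrypts component $c^j$ of each pair and XORs the results. It obtains $\mu_{\bar c}$, where $\bar c=\bigoplus_jc^j$, with error at most $2K^{-2}$. By Lemma 7.2(b) and Fact 2.2, $\bar c$ is pseudorandom given the sender's view.

Now consider guessing $\mu_{1-\bar c}$ from the receiver's view and $\mu_{\bar c}$. Replace the pads $s^j_{1-c^j}$ by independent uniform bits, one at a time. By Lemma 7.2(c), each replacement changes the success probability by at most $3K^{-9}$.

After all replacements, the view depends on $\mu_0,\mu_1$ only through the bits $r_j\oplus c^j(\mu_0\oplus\mu_1)$. These are uniform subject to having XOR $\mu_{\bar c}$. So the original guess succeeds with probability at most $1/2+3/K\le3/4$.

**Step 2: hide the other message.** On inputs $(m_0,m_1)$ and $c$, run $4\lambda$ copies of Step 1. For each copy $j$, the receiver sends $f_j=c\oplus\bar c^{\,j}$. For $a=0,1$, the sender sends
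$$m_a\oplus\bigoplus_j\mu^j_{a\oplus f_j}.$$
The receiver recovers $m_c$ with error at most $8\lambda K^{-2}\le1/4$. The bit $c$ is hidden because every $\bar c^{\,j}$ is pseudorandom. The pad on $m_{1-c}$ is $\bigoplus_j\mu^j_{1-\bar c^{\,j}}$. By Fact 2.2 with $\delta=1/4$, this pad is pseudorandom given the rest of the receiver's view.

**Step 3: remove the error.** Repeat Step 2 independently $\lambda$ times on the same inputs, and take the majority. The error becomes negligible, and a hybrid argument preserves both privacy properties.

This is a polynomial-time semi-honest OT protocol in the random oracle model, which proves Theorem 7.3.

Every reduction above remains valid when efficiency is measured only in queries. A light scheme secure from a random oracle alone would therefore give a protocol that contradicts Fact 2.1. This proves Theorem 7.4. □
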